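# A short convergence proof for a parallel LQP alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Bnouhachem and Hamdi for their parallel logarithmic-quadratic proximal (LQP) alternating direction method. The setting is the one their proof uses: the operators are monotone and continuous, a solution exists, the proximal matrices are positive diagonal, and the projection is taken in the norm of the method. The two descent directions of the method differ by an explicit nonnegative vector, whose contribution cancels in the correction step. The resulting inequality gives convergence. It also gives an ergodic $O(1/t)$ rate for all admissible weights of the two directions, where the original paper treats one choice.

**Key words.** Variational inequalities; monotone operator; logarithmic-quadratic proximal method; alternating direction method; Fejér monotonicity.

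**AMS Subject Classification:** 49J40, 65K15, 90C25.

## 1 Introduction

We study a splitting method for the program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^n_+,\ y\in\mathbb R^m_+\},\tag{1.1}$$

in which $\theta_1,\theta_2$ are real-valued closed convex functions on the two orthants, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$. Its optimality conditions lead to the *structured variational inequality* (SVI): find $w^*\in\mathcal W$ with

$$(w-w^*)^\top Q(w^*)\ge0\qquad\forall w\in\mathcal W,\tag{1.2}$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\g(y)-B^\top\lambda\\Ax+By-b\end{pmatrix},\qquad\mathcal W=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^l.\tag{1.3}$$

For (1.1), $f$ and $g$ are subgradients of $\theta_1$ and $\theta_2$. We allow general monotone maps.

The alternating direction method [8] treats $x$ and $y$ separately. Yuan and Li [14] added to its subproblems the LQP term of Auslender, Teboulle and Ben-Tiba [1], which turns them into equations with positive solutions. Descent, parallel and multi-block variants appear in [2, 3, 5, 6]. Bnouhachem and Hamdi [4] solve the two equations in parallel and then correct along a nonnegative combination of two directions. Their main result, [4, Theorem 4.1], is that the iterates converge to a solution of SVI.

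The proof in [4] rests on a standard LQP estimate from [14], a form of which is also used in [2]. That estimate is applied at three points: a solution, the projected point, and an arbitrary feasible point. The two directions are bounded separately and then recombined. Three further lemmas give a rate when only the first direction is used.

Here these steps are replaced by one identity (Lemma 3.1) and one use of the projection inequality (Theorem 3.1). The identity exhibits the difference of the two directions as a nonnegative vector $r^k$. The mixing weights affect only the coefficient of $r^k$, and they drop out of the estimate. Convergence and the rate then take a few lines each, under the hypotheses listed in Section 2. No lemma of [4] or [14] is assumed.

Several ingredients are borrowed. The nonnegativity of $r^k$ is the inequality $a^2/\xi\ge2a-\xi$ for $\xi>0$, which underlies the standard LQP estimate [1, 11, 14]. The auxiliary point $\hat w^k$ and the step-size bound come from [4]. Paired directions with a common step length are studied by He, Liao and Wang [10]. Averaging a one-step inequality to obtain a rate follows [9, 13], and the limit argument is the usual one of Fejér and Minty [12]. Our contribution is to keep $r^k$ as an exact term through the correction step. We know of no earlier proof of the theorem along these lines.

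## 2 The method

For a symmetric positive definite matrix $G$, let $\|v\|_G^2=v^\top Gv$, and let $P_{\mathcal W,G}$ be the projection onto $\mathcal W$ in this norm. We need only its optimality condition: if $p=P_{\mathcal W,G}[v]$, then

$$(p-v)^\top G(p-w)\le0\qquad\forall w\in\mathcal W.\tag{2.1}$$

Squares and quotients of vectors are taken componentwise.

**Assumption A.** The maps $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^m_+\to\mathbb R^m$ are monotone.

**Assumption B.** The solution set $\mathcal W^*$ of SVI is nonempty.

The linear part of $Q$ is skew-symmetric, so Assumption A makes $Q$ monotone on $\mathcal W$.

Let $H$ be symmetric positive definite, let $R,S$ be diagonal and positive definite, and let $\mu\in(0,1)$. Put

$$\begin{aligned}G&=\operatorname{diag}\big((1+\mu)R+A^\top HA,\ (1+\mu)S+B^\top HB,\ H^{-1}\big),\\ M&=\operatorname{diag}\big(R+A^\top HA,\ S+B^\top HB,\ H^{-1}\big).\end{aligned}$$

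**Algorithm 2.1** (Bnouhachem and Hamdi [4]).

*Step 0.* Choose $\sigma\in(0,1)$, $\gamma\in(0,2)$, weights $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2>0$, and $w^0\in\mathbb R^n_{++}\times\mathbb R^m_{++}\times\mathbb R^l$. Set $k=0$.

*Step 1 (prediction).* Let $\tilde x^k$ and $\tilde y^k$ be positive solutions of

$$f(x)-A^\top[\lambda^k-H(Ax+By^k-b)]+R\big[(x-x^k)+\mu\big(x^k-(x^k)^2/x\big)\big]=0,\tag{2.2}$$

$$g(y)-B^\top[\lambda^k-H(Ax^k+By-b)]+S\big[(y-y^k)+\mu\big(y^k-(y^k)^2/y\big)\big]=0,\tag{2.3}$$

and set

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b),\qquad\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k).\tag{2.4}$$

*Step 2 (test).* Put $u^k=(u_x,u_y,u_\lambda)=w^k-\tilde w^k$. Stop if $u^k=0$.

*Step 3 (correction).* With $s^k=Au_x+Bu_y$, define

$$\hat w^k=(\tilde x^k,\tilde y^k,\hat\lambda^k),\qquad\hat\lambda^k=\tilde\lambda^k-Hs^k=\lambda^k-H(Ax^k+By^k-b),$$

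$$\varphi_k=\|u^k\|_M^2+u_\lambda^\top s^k,\qquad\alpha_k=\frac{\varphi_k}{(\beta_1+\beta_2)\|u^k\|_G^2},\qquad d^k=\beta_1Q(\hat w^k)+\beta_2Gu^k,$$

and let

$$w^{k+1}=(1-\sigma)w^k+\sigma p^k,\qquad p^k=P_{\mathcal W,G}[w^k-\gamma\alpha_kG^{-1}d^k].\tag{2.5}$$

Increase $k$ by one and return to Step 1.

Since $\sigma<1$, the blocks $x^k,y^k$ stay positive. If $u^k=0$, then (2.2)–(2.4) give $Q(w^k)=0$, so $w^k$ solves SVI. We therefore consider infinite runs.

**Remark 2.1.** The vector $Q(\hat w^k)$ is the direction called $D(w^k,\tilde w^k)$ in [4]. The algorithm is stated there with $\gamma=1$ and analyzed for $\gamma\in(0,2)$. Three conditions are used in its proof without being listed among the assumptions:

- $R$ and $S$ are diagonal, as required by [4, Lemma 2.2];
- the projection is in the $G$-norm, as required by [4, (3.16)];
- $f$ and $g$ are continuous, as used in the passage to the limit in [4, Theorem 4.1].

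Section 6 shows that the theorem is false if any one of these is dropped.

**Remark 2.2.** For continuous monotone $f,g$, Step 1 is well defined [14]. The convergence proof does not use the following argument, which is included for completeness.

Let $\Phi(x)$ be the left side of (2.2) and put $a=x^k$. On $\mathbb R^n_{++}$ we have $(x-x')^\top(\Phi(x)-\Phi(x'))\ge\|x-x'\|_R^2$, so $\Phi$ has at most one zero. A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has a solution [7, Theorem 2.3.3]. For $0<\delta\le\min_ia_i$, let $x_\delta$ be the solution for $\Phi$ on $\{x:x_i\ge\delta\ \forall i\}$. Then $\Phi(x_\delta)\ge0$ and

$$0\ge(x_\delta-a)^\top\Phi(x_\delta)\ge(x_\delta-a)^\top\Phi(a)+\|x_\delta-a\|_R^2,$$

so $x_\delta$ is bounded independently of $\delta$. If $(x_\delta)_i=\delta$, then $\Phi_i(x_\delta)\le C-\mu R_{ii}a_i^2/\delta$ with $C$ independent of $\delta$. For small $\delta$, therefore, no constraint is active and $\Phi(x_\delta)=0$. Equation (2.3) is treated in the same way.

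We next bound the step size from below. Write

$$\kappa=1-\frac1{\sqrt2},\qquad\tau_k=\gamma(\beta_1+\beta_2)\alpha_k=\frac{\gamma\varphi_k}{\|u^k\|_G^2}.$$

**Theorem 2.1.** *For every $k$, $\varphi_k\ge\kappa\|u^k\|_G^2$, and hence $\tau_k\ge\gamma\kappa$.*

**Proof.** Expanding the squares verifies that

$$\begin{aligned}\varphi_k-\kappa\|u^k\|_G^2={}&\big(1-(1+\mu)\kappa\big)\big(\|u_x\|_R^2+\|u_y\|_S^2\big)\\&+\tfrac1{\sqrt2}\big\|Au_x+\tfrac1{\sqrt2}H^{-1}u_\lambda\big\|_H^2+\tfrac1{\sqrt2}\big\|Bu_y+\tfrac1{\sqrt2}H^{-1}u_\lambda\big\|_H^2,\end{aligned}$$

and $(1+\mu)\kappa<2\kappa<1$. □

## 3 Basic results

Define

$$r^k=\mu\big(R(u_x^2/\tilde x^k),\ S(u_y^2/\tilde y^k),\ 0\big).$$

Its first two blocks are nonnegative and its last block is zero, so

$$w^\top r^k\ge0\qquad\forall w\in\mathcal W.\tag{3.1}$$

**Lemma 3.1.** *We have $Q(\hat w^k)=Gu^k+r^k$ and, for every $w$,*

$$(w^k-w)^\top Gu^k-w^\top r^k=\varphi_k+(\hat w^k-w)^\top Q(\hat w^k).\tag{3.2}$$

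**Proof.** For scalars $a$ and $\xi>0$,

$$(\xi-a)+\mu(a-a^2/\xi)=-(1+\mu)(a-\xi)-\mu(a-\xi)^2/\xi.$$

Also $\lambda^k-H(A\tilde x^k+By^k-b)=\hat\lambda^k+HAu_x$. Thus (2.2) reads

$$f(\tilde x^k)-A^\top\hat\lambda^k=\big((1+\mu)R+A^\top HA\big)u_x+\mu R(u_x^2/\tilde x^k).$$

This is the first block of $Q(\hat w^k)=Gu^k+r^k$. The second block follows from (2.3) in the same way, and the third is (2.4).

Since $w^k-\hat w^k=u^k+(0,0,Hs^k)$ and $R,S$ are diagonal,

$$(w^k-\hat w^k)^\top Gu^k=\|u^k\|_G^2+u_\lambda^\top s^k,\qquad(\hat w^k)^\top r^k=\mu\|u_x\|_R^2+\mu\|u_y\|_S^2=\|u^k\|_G^2-\|u^k\|_M^2.$$

Subtracting gives $(w^k-\hat w^k)^\top Gu^k-(\hat w^k)^\top r^k=\varphi_k$. Adding $(\hat w^k-w)^\top(Gu^k+r^k)=(\hat w^k-w)^\top Q(\hat w^k)$ gives (3.2). □

**Theorem 3.1.** *Let $c=\sigma\gamma(2-\gamma)\kappa^2>0$. For every $k$ and every $w\in\mathcal W$,*

$$\|w^{k+1}-w\|_G^2\le\|w^k-w\|_G^2-2\sigma\tau_k(\hat w^k-w)^\top Q(\hat w^k)-c\|u^k\|_G^2.\tag{3.3}$$

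**Proof.** Put $z=w^k-\tau_ku^k$ and $\rho=\gamma\alpha_k\beta_1\in[0,\tau_k]$. By Lemma 3.1, $p^k=P_{\mathcal W,G}[z-\rho G^{-1}r^k]$. Hence (2.1), together with (3.1) at $p^k$ and at $w$, gives

$$(p^k-z)^\top G(p^k-w)\le\rho\,(w-p^k)^\top r^k\le\tau_k\,w^\top r^k.$$

Consequently,

$$\begin{aligned}\|p^k-w\|_G^2&=\|z-w\|_G^2+2(p^k-z)^\top G(p^k-w)-\|p^k-z\|_G^2\\&\le\|z-w\|_G^2+2\tau_kw^\top r^k\\&=\|w^k-w\|_G^2-2\tau_k\big[(w^k-w)^\top Gu^k-w^\top r^k\big]+\tau_k^2\|u^k\|_G^2\\&=\|w^k-w\|_G^2-2\tau_k(\hat w^k-w)^\top Q(\hat w^k)-(2-\gamma)\tau_k\varphi_k.\end{aligned}$$

The last line uses (3.2) and $\tau_k\|u^k\|_G^2=\gamma\varphi_k$. Theorem 2.1 gives $\tau_k\varphi_k\ge\gamma\kappa^2\|u^k\|_G^2$. Now (3.3) follows from (2.5) and the convexity of $\|\cdot\|_G^2$. □

## 4 Convergence of the method

Let

$$\mathcal W^\circ=\{\bar w\in\mathcal W:\ (w-\bar w)^\top Q(w)\ge0\ \ \forall w\in\mathcal W\}$$

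be the set of solutions in the sense of Minty.

**Theorem 4.1.** *Under Assumptions A and B, every infinite sequence $\{w^k\}$ generated by Algorithm 2.1 converges to a point $w^\infty\in\mathcal W^\circ$. If $f$ and $g$ are continuous, then $w^\infty$ solves SVI.*

**Proof.** By monotonicity, $\mathcal W^\circ$ contains $\mathcal W^*$, so it is nonempty. For $\bar w\in\mathcal W^\circ$ we have $(\hat w^k-\bar w)^\top Q(\hat w^k)\ge0$, and (3.3) gives

$$\|w^{k+1}-\bar w\|_G^2\le\|w^k-\bar w\|_G^2-c\|u^k\|_G^2.\tag{4.1}$$

Thus $\{w^k\}$ is bounded and $u^k\to0$, whence also $w^k-\hat w^k\to0$. For each $w\in\mathcal W$, monotonicity, (3.2), (3.1) and $\varphi_k\ge0$ give

$$(w-\hat w^k)^\top Q(w)\ge(w-\hat w^k)^\top Q(\hat w^k)\ge(w-w^k)^\top Gu^k\longrightarrow0.\tag{4.2}$$

Any cluster point $w^\infty$ of $\{w^k\}$ therefore lies in $\mathcal W^\circ$. By (4.1), the sequence $\|w^k-w^\infty\|_G$ is nonincreasing. It has a subsequence tending to zero, so $w^k\to w^\infty$.

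Finally, for $w\in\mathcal W$ and $\varepsilon\in(0,1]$, test the definition of $\mathcal W^\circ$ at $w^\infty+\varepsilon(w-w^\infty)$ to get

$$(w-w^\infty)^\top Q\big(w^\infty+\varepsilon(w-w^\infty)\big)\ge0.$$

If $f$ and $g$ are continuous, letting $\varepsilon\downarrow0$ gives (1.2). □

**Remark 4.1.** The limit also solves the nonsmooth program (1.1). In Theorem 4.1, let $f,g$ be possibly discontinuous selections of $\partial\theta_1,\partial\theta_2$, and put

$$L(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^\top(Ax+By-b).$$

For $w=(x,y,\lambda)\in\mathcal W$, the subgradient inequality gives

$$L(x,y,\hat\lambda^k)-L(\tilde x^k,\tilde y^k,\lambda)\ge(w-\hat w^k)^\top Q(\hat w^k).$$

By (4.2) and lower semicontinuity, $L(x^\infty,y^\infty,\lambda)\le L(x,y,\lambda^\infty)$. So $w^\infty$ is a saddle point of $L$, and $(x^\infty,y^\infty)$ solves (1.1).

## 5 $O(1/t)$ convergence rate

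The case $(\beta_1,\beta_2)=(1,0)$ of the next result is [4, Theorem 5.1].

**Theorem 5.1.** *Let Assumption A hold, and let the iterates $w^0,\dots,w^{t+1}$ be generated by Algorithm 2.1. Put*

$$\Upsilon_t=\sum_{k=0}^t\alpha_k,\qquad\hat w_t=\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k\hat w^k.$$

*Then $\hat w_t\in\mathcal W$ and, for every $w\in\mathcal W$,*

$$(\hat w_t-w)^\top Q(w)\le\frac{\|w-w^0\|_G^2}{2\gamma\sigma(\beta_1+\beta_2)\Upsilon_t}\le\frac{\|w-w^0\|_G^2}{(2-\sqrt2)\gamma\sigma(t+1)}.$$

**Proof.** The point $\hat w_t$ is a convex combination of points of $\mathcal W$. By (3.3) and monotonicity,

$$2\gamma\sigma(\beta_1+\beta_2)\alpha_k(\hat w^k-w)^\top Q(w)\le\|w^k-w\|_G^2-\|w^{k+1}-w\|_G^2.$$

Summing over $k=0,\dots,t$ gives the first bound. The second follows from $(\beta_1+\beta_2)\alpha_k\ge\kappa$. □

## 6 Examples

The following examples show that none of the conditions in Remark 2.1 can be omitted. They play no part in the proofs above. In all of them $n=2$, $m=l=1$, $S=H=1$, $\gamma=1$, and Assumptions A and B hold.

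### 6.1 A discontinuous operator

Take $A=0$, $B=0$, $b=0$, $g=0$ and $(\beta_1,\beta_2)=(0,1)$. Then $u_y=u_\lambda=0$ and $\tau_k=1/(1+\mu)<1$. The projection is inactive, so

$$x^{k+1}=x^k-\frac{\sigma}{1+\mu}(x^k-\tilde x^k).\tag{6.1}$$

Let $R=I$. Define $f(x)=(x_1-1,0)$ if $x_1<1$ or $x=(1,0)$, and $f(x)=(x_1,0)$ otherwise. This is a subgradient selection of $\frac12(x_1-1)^2+\max\{x_1-1,0\}$. The solutions of SVI are exactly the points of $\mathcal W$ with $x=(1,0)$.

Start from $x^0=(\frac12,1)$. If $x_1^k<1$ and $x_2^k=1$, then (2.2) has a unique positive solution, with $\tilde x_1^k\in(x_1^k,1)$ and $\tilde x_2^k=1$. By (6.1) and induction, $x_2^k=1$ for all $k$. The limit therefore does not solve SVI for this $f$.

### 6.2 A non-diagonal proximal matrix

Keep these data, but let $f(x)=(x_1+1,x_2-1)$ and let $R$ be symmetric positive definite and non-diagonal. Every solution has $x=(0,1)$, and (6.1) still holds.

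Suppose that the iteration is defined for all $k$ and $x^k\to(0,1)$. Then $\tilde x^k\to(0,1)$ by (6.1). Multiply (2.2) by $R^{-1}$ and pass to the limit in the second component. This gives $(R^{-1})_{21}=0$, a contradiction.

### 6.3 The Euclidean projection

Take $f$ as in Section 6.2, $g(y)=y-1$, $A=(1,1)$, $B=1$, $b=2$, $R=I$ and $(\beta_1,\beta_2)=(1,0)$. The unique solution is $w^*=(0,1,1,0)$, and $Q(w^*)=(1,0,0,0)$.

Use the Euclidean projection in (2.5), and suppose that $w^k\to w^*$. Theorem 2.1 and Lemma 3.1 do not involve the projection. Taking $w=w^*$ in (3.2), we obtain $\kappa\|u^k\|_G^2\le(w^k-w^*)^\top Gu^k$. Hence $u^k\to0$ and $d^k\to Q(w^*)$.

The second entry of $G^{-1}Q(w^*)$ is $-\eta$, where $\eta=1/((1+\mu)(3+\mu))>0$. Since $\alpha_k\ge\kappa$, we get $x_2^{k+1}-x_2^k\ge\sigma\kappa\eta/2$ for all large $k$, again a contradiction.

## 7 Conclusions

With diagonal proximal matrices and the $G$-norm projection, the analysis of the parallel LQP method of [4] reduces to the identity $Q(\hat w^k)=Gu^k+r^k$ and its consequence (3.3). For continuous monotone operators and a nonempty solution set, this proves convergence to a solution over the full parameter range of [4]. The same inequality extends the ergodic rate to all admissible $\beta_1,\beta_2$, with a final bound that does not depend on them.
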